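# Polynomial Variational Principles for Set Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how large the degree of a polynomial $P$ must be for a generic perturbation $I+Pk_0$ of a set optimization problem to be extended $k_0$-well-posed. The feasible set is closed and bounded in a Banach space $X$. The objective is bounded, cone lower semi-continuous and compact-valued in a space of finite dimension $m\ge2$. For $X=\ell_p$, $1<p<\infty$, the least degree that suffices for all such problems is exactly $\lceil p\rceil$. At this degree the exceptional perturbations form a $\sigma$-porous set. Below it, there is a convex problem with polygonal values for which no small perturbation works. For single-valued objectives on $\ell_p$, the least degree is one of the three integers in $(\theta,\theta+3]$, where $\theta=p(m-2)/(m-1)$. In every superreflexive space some finite degree suffices, and degree three suffices for bicriteria problems.

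**Keywords:** Well-posedness; Set optimization; Variational principle; Polynomial perturbation; Gerstewitz's function.

## 1 Introduction

A central theme in the theory of Tykhonov well-posedness is that most minimization problems are well-posed (see [1]). Stegall [2] proved this for linear perturbations. If a lower semi-continuous function is bounded below on a closed bounded subset of a space with the Radon–Nikodým property, then adding a generic linear functional gives a well-posed problem. Smooth perturbations were treated by Borwein and Preiss [3] and by Deville, Godefroy and Zizler [4]. Deville and Revalski [5] showed that the exceptional set in the latter principle is $\sigma$-porous.

For set optimization in the sense of Kuroiwa [6], well-posedness was introduced by Zhang, Li and Teo [7], who studied it through the generalized Gerstewitz's function of [8]. Their extended $k_0$-well-posedness concerns the whole solution set: every sequence of approximate weak minimizers must cluster at a weak minimizer. Their perturbation result [7, Theorem 4.1], however, concerns one given minimizer. Later papers obtained well-posedness from convexity assumptions (see [9, 10]). The vector and set-valued variational principles in [11, 12, 13] produce one good solution of a perturbed problem. Closest to our subject, Rocca [14] proved that a generic cone-convex vector problem is well-posed at some efficient point. We know of no earlier principle that obtains extended well-posedness from polynomial perturbations in infinite dimensions.

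In this paper, we prove such a principle and estimate the degree it needs. Consider bounded, cone lower semi-continuous, compact-valued objectives on closed bounded sets, with values in a space of finite dimension $m\geq 2$. On $\ell_p$, $1<p<\infty$, the least sufficient degree is $\lceil p\rceil$, even if only convex problems are admitted. Thus in Hilbert space linear perturbations fail and quadratic ones succeed. Some finite degree suffices in every superreflexive space, but not in every reflexive space.

Symmetrizing the Gerstewitz's function gives a pseudometric on the possible values of the objective. If these values range, up to translation along $k_0$, over a compact family of Hausdorff dimension $s\ge1$, then the least degree on $\ell_p$ is at most $p(1-1/s)+3$. Under a symmetry condition, which always holds for finite-dimensional vector problems, it is at least $p(1-1/s)$. We do not close this additive gap. The upper bound comes from perturbations that lower many chosen points while lowering no point by much. The same construction shows that cubic perturbations suffice for bicriteria problems in all superreflexive spaces.

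Our Baire category scheme is the usual one (see [1, 4, 5]). The lower bounds use an estimate of Zalduendo [15]. The convex counterexample attaches new coordinates to a dense set of points of a curved surface, which is in the spirit of the non-smooth norm of Matoušek and Matoušková [16].

Section 2 contains the definitions and a criterion for well-posedness. Section 3 proves the variational principles, and Section 4 constructs the counterexamples. Section 5 combines them.

## 2 Preliminaries and Extended Well-Posedness of $(K,I)$

Let $X$ be an infinite-dimensional real Banach space. Let $Y$ be a real normed space ordered by a closed convex pointed cone $C$, with dual cone $C^*$, and fix $k_0\in\operatorname{int}C$. We write $A\le_C B$ if $B\subset A+C$. The family $\mathcal K(Y)$ of nonempty compact subsets of $Y$ carries the Hausdorff metric. The Kuratowski measure of noncompactness is denoted by $\alpha$.

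The function $\xi(v)=\min\{r: v\in rk_0-C\}$ is sublinear and Lipschitz, and $\xi(v)<r$ if and only if $v\in rk_0-\operatorname{int}C$. On $\mathcal K(Y)$, the generalized Gerstewitz's function of [8] is
$$G(A,B)=\max_{b\in B}\min_{a\in A}\xi(a-b).$$
This formula shows that $G$ is continuous and that
$$G(A,B)\le r\iff A\le_C B+rk_0,\qquad G(A,B)<r\iff B+rk_0\subset A+\operatorname{int}C, \tag{1}$$
$$G(A+sk_0,B+tk_0)=G(A,B)+s-t,\qquad G(A,B)\le G(A,E)+G(E,B). \tag{2}$$
If $w\in C^*$ and $w(k_0)=1$, then $w\le\xi$. Hence
$$G(A,B)\ge \min w(A)-\min w(B). \tag{3}$$
In particular $G(A,A)=0$. Therefore
$$\rho(A,B)=G(A,B)+G(B,A)$$
is a pseudometric, unchanged when either set is translated along $k_0$. Diameters, Hausdorff measures $\mathcal H^\gamma$ and Hausdorff dimensions of subfamilies of $\mathcal K(Y)$ always refer to $\rho$.

**Definition 2.1** Let $\mathcal M\subset\mathcal K(Y)$ be nonempty and compact. A *problem with shapes in $\mathcal M$* is a problem
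$$(K,I):\quad\text{minimize } I(x),\quad x\in K,$$
with the following properties:

- $K\subset X$ is nonempty, closed and bounded;
- $I(x)=A(x)+a(x)k_0$, where $A(x)\in\mathcal M$ and $a:K\to\mathbb R$ is bounded below;
- $I$ is $C$-lower semi-continuous, that is, $\{x\in K:I(x)\le_C B\}$ is closed for every $B\subset Y$.

If $\dim Y<\infty$, the second condition holds for every compact-valued $I$ with bounded range. Indeed, the nonempty compact subsets of a closed ball form a compact family.

Let $\mathcal P_d$ be the Banach space of continuous real polynomials on $X$ of degree at most $d$, with $\|P\|=\sup_{\|x\|\le1}|P(x)|$. For $P\in\mathcal P_d$ and $\delta\ge0$, put $I_P(x)=I(x)+P(x)k_0$ and
$$M(P,\delta)=\{x\in K: G(I_P(y),I_P(x))\ge-\delta\ \text{ for all } y\in K\}.$$
By (1), $x\in M(P,\delta)$ means that $I_P(x)\not\subset I_P(y)+\delta k_0+\operatorname{int}C$ for all $y\in K$. So $M(P,0)$ is the set of weak minimizers. A point $x$ is a *minimizer* if $I_P(y)\le_C I_P(x)$ implies $I_P(x)\le_C I_P(y)$.

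**Definition 2.2** ([7]) A sequence $\{x_n\}$ is *extended $k_0$-minimizing* if $x_n\in M(P,\delta_n)$ for some positive $\delta_n\to0$. The problem $(K,I_P)$ is *extended $k_0$-well-posed* if each such sequence has a subsequence converging to a weak minimizer.

**Definition 2.3** Degree $d\geq1$ *suffices* for a class of problems if, for every $(K,I)$ in the class, $(K,I_P)$ is extended $k_0$-well-posed for all $P$ in a residual subset of $\mathcal P_d$.

Put $H_P(x)=G(I_P(x),\{0\})$. This function is bounded below, and (2) gives
$$H_P(y)-H_P(x)\le G(I_P(y),I_P(x))\le H_P(y)-H_P(x)+\rho(A(x),A(y)). \tag{4}$$
The next criterion is a version of [7, Proposition 4.1] that does not presuppose the existence of solutions.

**Proposition 2.1** *Let $(K,I)$ have shapes in $\mathcal M$, and suppose that $\alpha(M(P,\delta))\to0$ as $\delta\to0$. Then $(K,I_P)$ is extended $k_0$-well-posed, and its weak minimizers form a nonempty compact set. Moreover, for each $x_0\in K$ there is a minimizer $x$ with $I_P(x)\le_C I_P(x_0)$.*

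**Proof.** An extended $k_0$-minimizing sequence $\{x_n\}$ is relatively compact by the hypothesis. By (4), $H_P(x_n)$ is bounded, and hence so is $a(x_n)$. Passing to a subsequence, we may assume that $x_n\to x\in K$ and $I(x_n)\to B$ in $\mathcal K(Y)$.

For each $\varepsilon>0$ we eventually have $I(x_n)\le_C B+\varepsilon k_0$. Lower semi-continuity gives $G(I(x),B)\le0$, so
$$\limsup_n G(I_P(x),I_P(x_n))\le0. \tag{5}$$
By the triangle inequality, $x\in M(P,0)$. This proves well-posedness and the compactness of $M(P,0)$.

Now choose $\{A_k\}_{k\ge1}$ dense in $\mathcal M$ and put
$$\psi(y)=\sum_k2^{-k}G(I_P(y),A_k),\qquad S=\{y\in K:I_P(y)\le_C I_P(x_0)\}.$$
Let $\{x_n\}\subset S$ be a minimizing sequence for $\psi$ on $S$. If $G(I_P(y),I_P(x_n))<-\delta<0$, then $y\in S$ and $\psi(y)\le\psi(x_n)-\delta$. Hence $\{x_n\}$ is extended $k_0$-minimizing. By (5), it has a cluster point $x\in S$ that minimizes $\psi$ on $S$.

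Suppose that $I_P(y)\le_C I_P(x)$. Then $\psi(y)=\psi(x)$, which forces $G(I_P(y),A)=G(I_P(x),A)$ for all $A\in\mathcal M$. The same then holds for translates of $A$ along $k_0$. Taking $A=I_P(y)$, we get $I_P(x)\le_C I_P(y)$. Thus $x$ is a minimizer. $\square$

One of our lower bounds uses the following symmetry condition.

**Definition 2.4** The family $\mathcal M$ is *balanced* if there are $c>0$ and $b:\mathcal M\to\mathbb R$ such that
$$G(A,B)+b(A)-b(B)\ge c\rho(A,B)\quad\text{for all }A,B\in\mathcal M.$$
Such a function $b$ is necessarily bounded.

**Example 2.1** Let $2\le\dim Y=m<\infty$, and let $\mathcal M$ consist of the singletons in a closed ball of positive radius. Choose $w\in C^*$ positive on $C\setminus\{0\}$ with $w(k_0)=1$. The functions
$$\xi(v)-w(v)=w(\xi(v)k_0-v)\quad\text{and}\quad \xi(v)+\xi(-v)$$
are continuous and positively homogeneous on $Y/\mathbb Rk_0$, and they vanish only at its origin. So they are comparable, and $\mathcal M$ is balanced with $b(\{y\})=-w(y)$. Also, $\rho$ comes from a norm on $Y/\mathbb Rk_0$. Hence $\mathcal H^\gamma(\mathcal M)>0$ exactly when $\gamma\le m-1$.

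**Definition 2.5** Let $1<p<\infty$ and $1/p+1/q=1$.

(i) $X$ has *property $(A_p)$* if there is $\kappa\ge1$ such that, for all $z\in X^*$ and $\eta>0$, some finite-dimensional subspace $E\subset X$ satisfies
$$\|z+y\|^q\le\|z\|^q+\kappa^q\|y\|^q+\eta\qquad(y\in E^\perp,\ \|y\|\le1).$$

(ii) $X$ has *property $(B_p)$* if it contains a basic sequence $\{u_k\}$ with $\inf_k\|u_k\|>0$ such that, for all finite sequences of scalars,
$$\Big\|\sum_k c_ku_k\Big\|\le\Big(\sum_k|c_k|^p\Big)^{1/p}. \tag{6}$$

**Example 2.2** (i) The space $\ell_p$ has both properties. For $(A_p)$, let $E$ be spanned by sufficiently many initial unit vectors.

(ii) Suppose that the modulus of convexity of $X$ has power type $p$. By [17],
$$\|z+y\|^q\le\|z\|^q+q\,y(Jz)+\kappa^q\|y\|^q\qquad(y,z\in X^*),$$
where $Jz\in X$ is the gradient of $\|\cdot\|^q/q$ at $z$. So $(A_p)$ holds with $E=\mathbb R Jz$. It follows that Hilbert space has $(A_2)$ and $(B_2)$. Likewise $L_r[0,1]$, $1<r<\infty$, has both properties with $p=\max\{r,2\}$.

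(iii) A superreflexive space has $(A_p)$ for some $p$ after renorming [18]. It has $(B_r)$ for some $r>1$ by [19].

(iv) Tsirelson's original space $T^*$ is reflexive and has $(B_p)$ for every $1<p<\infty$ (see [20]).

## 3 Polynomial Perturbations and Generic Well-Posedness

Suppose that $X$ has $(A_p)$ with constant $\kappa$. Call a finite system $y_1,\dots,y_k$ in the unit ball of $X^*$ *admissible* if
$$\sup_{\|x\|\le1}\Big(\sum_l|y_l(x)|^p\Big)^{1/p}<2\kappa. \tag{7}$$
The empty system is admissible.

**Lemma 3.1** *Let $y_1,\dots,y_k$ be admissible, let $F\subset X$ be finite, and let $S\subset X$ be bounded with $\alpha(S)>2\varepsilon>0$. Then there are $x\in S$ and $y\in X^*$ such that $y_1,\dots,y_k,y$ is admissible, $y$ vanishes on $F$, and $y(x)>\varepsilon$.*

**Proof.** By duality, the left side of (7) equals
$$N=\sup\Big\{\Big\|\sum_l c_ly_l\Big\|:\|c\|_q\le1\Big\}.$$
Take a finite $\eta$-net in the unit ball of $\ell_q^{k+1}$. For each member $(c,c')$ of the net, apply $(A_p)$ to $\sum c_ly_l$. Let $E$ be the span of $F$ and all the resulting subspaces. If $y\in E^\perp$ and $\|y\|\le1$, then on the net
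$$\Big\|\sum_l c_ly_l+c'y\Big\|^q\le N^q\|c\|_q^q+\kappa^q|c'|^q+\eta\le\max\{N,\kappa\}^q+\eta.$$
The norm on the left is $(2\kappa+1)$-Lipschitz in $(c,c')$. Hence, for small $\eta$, every such $y$ gives an admissible extension.

Since $\alpha(S)>2\varepsilon$ and $\dim E<\infty$, some $x\in S$ has distance greater than $\varepsilon$ from $E$. The Hahn–Banach theorem now provides $y$. $\square$

A subset of a Banach space is called *porous* if, for some $\lambda>0$, every ball of radius $r\le1$ contains a ball of radius $\lambda r$ that misses it. A countable union of porous sets is *$\sigma$-porous*. Such a set is meagre.

**Theorem 3.1** *Let $X$ have $(A_p)$, and let $(K,I)$ have shapes in a compact family $\mathcal M$. Let $\mathcal B_d$ be the set of $P\in\mathcal P_d$ for which some conclusion of Proposition 2.1 fails.*

(i) *If $d\ge p$, then $\mathcal B_d$ is $\sigma$-porous. The same statement holds within the space of homogeneous polynomials of degree $d$.*

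(ii) *Let $j$ be even, $2\le j<p$, and suppose that $\mathcal H^{p/(p-j)}(\mathcal M)=0$. Then $\mathcal B_d$ is meagre for every $d\ge j+1$.*

**Proof.** After a dilation, we may assume that $K$ lies in the unit ball. For $0<\varepsilon<1$, put
$$U_\varepsilon=\{P\in\mathcal P_d:\alpha(M(P,\delta))\le2\varepsilon\text{ for some }\delta>0\}.$$
By (2),
$$\|P'-P\|\le\delta/4\ \Longrightarrow\ M(P',\delta/2)\subset M(P,\delta). \tag{8}$$
So $U_\varepsilon$ is open. By Proposition 2.1, $\mathcal B_d$ misses $\bigcap_{n\ge2}U_{1/n}$. We fix $\varepsilon$ and $P_0\in\mathcal P_d$, and construct a point of $U_\varepsilon$ near $P_0$.

*Step 1. A polynomial of one variable.* Put
$$\varphi(u)=(u/\varepsilon)^d\ \text{ in case (i)},\qquad \varphi(u)=(u/\varepsilon)^j(2u/\varepsilon-1)\ \text{ in case (ii)}.$$
Then $\varphi(0)=0$, and $\varphi(u)\ge1$ for $u\ge\varepsilon$. There is a constant $\Lambda\ge1$ such that every admissible system, whatever its length, satisfies
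$$\sum_l\max\{\varphi(y_l(x)),0\}\le\Lambda\qquad(\|x\|\le1). \tag{9}$$
In case (i), (7) even gives $\sum_l|\varphi(y_l(x))|\le\Lambda:=(2\kappa/\varepsilon)^d$. In case (ii), $\varphi(u)\le0$ for $u\le\varepsilon/2$, because $j$ is even. By (7), at most $(4\kappa/\varepsilon)^p$ of the numbers $y_l(x)$ exceed $\varepsilon/2$. So we may take $\Lambda=2\varepsilon^{-j-1}(4\kappa/\varepsilon)^p$.

*Step 2. Cells.* Cover $\mathcal M$ by finitely many sets $\mathcal M_i$ with $\operatorname{diam}\mathcal M_i\le r_i$, where $r_i>0$. In case (i), take all $r_i$ equal to an arbitrary $r>0$.

In case (ii), put $\gamma=p/(p-j)$. Since $\mathcal M$ is compact and $\mathcal H^\gamma$-null, we can make $\sum_i r_i^\gamma$ as small as we wish. Round each $r_i$ up to an integer power of $8\Lambda$. This multiplies the sum by at most $(8\Lambda)^\gamma$.

Call the nonempty sets $K_i=\{x\in K:A(x)\in\mathcal M_i\}$ *cells*, and put
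$$S_i(P,t)=\Big\{x\in K_i:H_P(x)\le\inf_{K_i}H_P+t\Big\}.$$
With $\delta=\min_i r_i$, inequality (4) gives
$$M(P,\delta)\subset\bigcup_iS_i(P,2r_i). \tag{10}$$

*Step 3. Successive corrections.* We maintain a polynomial $P$, an admissible system, and a finite set $F\subset K$. Initially $P=P_0$ and the other two are empty. Each correction will vanish on the current set $F$. Thus the value of $H_P$ at a point never changes after that point has been added to $F$.

There is one stage for each distinct value $r$ of the $r_i$, taken in decreasing order. A stage treats the cells with $r_i=r$. At its start, let $h_i=\inf_{K_i}H_P$ for each of these cells, and add a point of $S_i(P,r)$ to $F$.

Suppose that one of these cells satisfies $\alpha(S_i(P,3r))>2\varepsilon$. Apply Lemma 3.1 to $S_i(P,3r)$ to obtain $x$ and $y$. Append $y$ to the system, replace $P$ by
$$P-4r\,\varphi\circ y,$$
and then add $x$ to $F$. Repeat this as long as possible.

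After a correction, the new value of $H_P(x)$ is at least $r$ below the previous infimum over $K_i$. Hence, after $\nu$ corrections for the cell $K_i$, some point of $F\cap K_i$ has value at most $h_i+r-\nu r$. On the other hand, (9) shows that $H_P\ge h_i-4r\Lambda$ on $K_i$ throughout the stage. Therefore
$$\nu\le4\Lambda+1. \tag{11}$$
So the stage ends with a polynomial $Q$ such that $\alpha(S_i(Q,3r))\le2\varepsilon$ for all of its cells. Before the next stage, add to $F$ a point of $S_i(Q,r/2)$ for each of these cells.

*Step 4. Later stages preserve the estimate.* Let $\widehat P$ be the final polynomial, and let $Q$, $r$ and $K_i$ be as above. Later stages have radii at most $r/(8\Lambda)$. Applying (9) to all their corrections together, we get
$$H_{\widehat P}\ge H_Q-r/2\quad\text{on }K.$$
The point added to $F$ at the end of the stage shows that
$$\inf_{K_i}H_{\widehat P}\le\inf_{K_i}H_Q+r/2.$$
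Hence $S_i(\widehat P,2r)\subset S_i(Q,3r)$. By (10), $\alpha(M(\widehat P,\delta))\le2\varepsilon$, so $\widehat P\in U_\varepsilon$.

*Step 5. The size of the perturbation.* Write $P_0-\widehat P=\sum_l s_l\,\varphi\circ y_l$, where $s_l=4r_i$ if the $l$-th correction was made for $K_i$.

In case (i), $\|\widehat P-P_0\|\le4\Lambda r$. By (8), the ball of radius $r/4$ around $\widehat P$ lies in $U_\varepsilon$. Since $P_0$ and $r$ are arbitrary, the complement of $U_\varepsilon$ is porous. All corrections are homogeneous of degree $d$, so the argument also applies within that subspace.

In case (ii), $|\varphi(u)|\le3\varepsilon^{-j-1}|u|^j$ for $|u|\le1$. Hölder's inequality, (7) and (11) give
$$\|\widehat P-P_0\|\le3\varepsilon^{-j-1}(2\kappa)^j\Big(\sum_ls_l^\gamma\Big)^{1/\gamma}
\le12\,\varepsilon^{-j-1}(2\kappa)^j\Big((4\Lambda+1)\sum_ir_i^\gamma\Big)^{1/\gamma}.$$
By Step 2, this can be made arbitrarily small. So $U_\varepsilon$ is dense. $\square$

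**Corollary 3.1** *Let $X$ be superreflexive.*

(i) *Some degree, depending only on $X$, suffices for all problems with shapes in any compact family.*

(ii) *Degree three suffices if the family has Hausdorff dimension at most one. In particular, it suffices for bounded $C$-lower semi-continuous single-valued objectives on closed bounded sets when $\dim Y=2$.*

**Proof.** Renorm $X$ to have $(A_p)$; this only replaces the norm of $\mathcal P_d$ by an equivalent one. Theorem 3.1 (i) gives the first assertion, and also the second if $p\le3$. If $p>3$, apply Theorem 3.1 (ii) with $j=2$, noting that $p/(p-2)>1$. The last assertion follows from Example 2.1. $\square$

**Corollary 3.2** *Let $X$ be a Hilbert space, and let $(K,I)$ have shapes in a compact family. For all bounded self-adjoint operators $T$ outside a $\sigma$-porous set, the problem with objective $I(x)+\langle Tx,x\rangle k_0$ is extended $k_0$-well-posed. In particular, $T$ can be chosen positive definite and of arbitrarily small norm.*

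**Proof.** Apply Theorem 3.1 (i) with $d=p=2$. The invertible positive operators of norm less than a given $\eta>0$ form a nonempty open set of self-adjoint operators. $\square$

## 4 Obstructions to Perturbations of Low Degree

Throughout this section, $1\le d<p$ and $\gamma=p/(p-d)$. We use two standard consequences of polarization, with a constant $c_d$ depending only on $d$. The symmetric multilinear forms of the homogeneous parts of $P\in\mathcal P_d$ have norms at most $c_d\|P\|$. Also, $P$ is $c_d\|P\|$-Lipschitz on the unit ball.

The following estimate is essentially due to Zalduendo. We include its short proof.

**Lemma 4.1** ([15]) *If $\{u_k\}$ is any sequence satisfying (6) and $P\in\mathcal P_d$, then*
$$\Big(\sum_k|P(u_k)-P(0)|^\gamma\Big)^{1/\gamma}\le d\,c_d\|P\|.$$

**Proof.** Let $L$ be the multilinear form of the part of degree $l$, where $1\le l\le d$. Take independent random signs $\epsilon_k^1,\dots,\epsilon_k^{l-1}$. Let $\epsilon_k^l$ be their product times the sign of $L(u_k,\dots,u_k)$. For finitely many $b_k\ge0$,
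$$\sum_kb_k^l|L(u_k,\dots,u_k)|=\mathbb E\,L\Big(\sum_k\epsilon_k^1b_ku_k,\dots,\sum_k\epsilon_k^lb_ku_k\Big)\le\|L\|\,\|b\|_p^l.$$
By duality, $\{L(u_k,\dots,u_k)\}$ has norm at most $\|L\|$ in $\ell_{p/(p-l)}$, and hence in $\ell_\gamma$. It remains to sum over $l$. $\square$

**Theorem 4.1** *Let $X$ have $(B_p)$, and let $\mathcal M$ be a balanced compact family with $\mathcal H^\gamma(\mathcal M)>0$. Then there are a problem $(K,I)$ with shapes in $\mathcal M$ and $\eta>0$ such that $(K,I_P)$ is not extended $k_0$-well-posed for any $P\in\mathcal P_d$ with $\|P\|\le\eta$.*

**Proof.** With $b$ and $c$ as in Definition 2.4, put $\widetilde A=A+b(A)k_0$. Then
$$c\rho(A,B)\le G(\widetilde A,\widetilde B)\le\rho(A,B).$$
Apply Frostman's lemma [21, Theorem 8.17] to the compact metric quotient of $(\mathcal M,\rho)$. It gives a nonzero finite Borel measure $\mu$ with $\mu(E)\le(\operatorname{diam}E)^\gamma$ for all sets $E$ of sufficiently small diameter.

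Choose a sequence $\{B_k\}\subset\mathcal M$ all of whose tails are dense. Let $\{u_k\}$ be as in $(B_p)$, and put
$$K=\{u_k:k\ge1\},\qquad I(u_k)=\widetilde B_k.$$
The set $K$ is bounded and uniformly discrete, so Definition 2.1 is satisfied.

Given $P$, put $t_k=P(0)-P(u_k)$. By Lemma 4.1, $t_k\to0$. If $\|P\|$ is small enough, the same lemma shows that the open $\rho$-balls with centres $B_k$ and radii $|t_k|/c$ have total measure at most
$$(2/c)^\gamma\sum_k|t_k|^\gamma<\mu(\mathcal M).$$
Choose $B\in\mathcal M$ outside all these balls. Then $G(\widetilde B_k,\widetilde B)\ge t_k$ for every $k$. Thus, for all $k$ and $n$,
$$G(I_P(u_k),I_P(u_n))\ge G(\widetilde B_k,\widetilde B)-G(\widetilde B_n,\widetilde B)-t_k+t_n\ge t_n-\rho(B_n,B).$$
Choose $n_\nu\uparrow\infty$ with $B_{n_\nu}\to B$. Then $\{u_{n_\nu}\}$ is extended $k_0$-minimizing and has no convergent subsequence. $\square$

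The feasible set above is discrete. With more criteria, the obstruction also occurs for linear objectives on convex sets.

**Theorem 4.2** *Let $X$ have $(B_p)$, and let $n\ge2\gamma$ be an integer. Take $Y=\mathbb R^{n+1}$, $C=\mathbb R^{n+1}_+$ and $k_0=(1,\dots,1)$. Then there are a weakly compact convex set $K\subset X$, a continuous linear map $f:X\to Y$ and $\eta>0$ with the following property. For every $P\in\mathcal P_d$ with $\|P\|\le\eta$, the problem $(K,f+Pk_0)$ has an extended $k_0$-minimizing sequence without convergent subsequences.*

**Proof.** We first construct the problem on $\ell_p=\mathbb R^n\times\mathbb R\times\ell_p$. We write its points as $(\tau,s,x)$ and put $\zeta=(\tau,s)$.

Let $\{\tau_k\}$ be dense in the closed Euclidean unit ball $\mathbb B$ of $\mathbb R^n$. Let $z_0,\dots,z_n$ be the vertices of a simplex containing $2\mathbb B$. With $e_k$ denoting the unit vectors, put
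$$v_k=(\tau_k,|\tau_k|^2,e_k),\qquad K=\overline{\operatorname{conv}}\{v_k\},\qquad f_i(\tau,s,x)=s-2\langle z_i,\tau\rangle.$$
Below, $c$ denotes constants depending only on $n$, $d$ and $p$.

Let $\|P\|\le\eta\le1$. Expanding in monomials of $\zeta$, write
$$P(\zeta,x)=P(\zeta,0)+\sum_{|\beta|<d}\zeta^\beta P_\beta(x).$$
Each $P_\beta$ has degree at most $d$, vanishes at $0$, and has norm at most $c\eta$.

*Step 1. Choice of a point of $\mathbb B$.* For $t\in\mathbb B$ and $0<r\le2$, let $X(t,r)$ be the closed span of $\{e_k:|\tau_k-t|\le r\}$. Call the closed ball with centre $t$ and radius $r$ *heavy* if the restriction of some $P_\beta$ to $X(t,r)$ has norm greater than $\sqrt\eta\,r^2$.

For disjoint heavy balls of radii $r_i$, the vectors witnessing heaviness have disjoint supports and norms at most one. So they satisfy (6). Lemma 4.1 gives
$$\sum_i r_i^{2\gamma}\le c\eta^{\gamma/2}.$$
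Since $n\ge2\gamma$ and $r_i\le2$, also $\sum_i r_i^n\le c\eta^{\gamma/2}$. By the $5r$-covering theorem [21, Theorem 2.1], the heavy balls do not cover $\mathbb B$ when $\eta$ is small. Fix $t\in\mathbb B$ outside their union.

For every $0<r\le2$, each $P_\beta$ is now $c\sqrt\eta\,r^2$-Lipschitz on the unit ball of $X(t,r)$. Let $x$ be finitely supported with $x_k\ge0$ and $\sum x_k=1$. Replace its coordinates by zero one at a time, in decreasing order of $|\tau_k-t|$. Adding the resulting changes in $P_\beta$, we obtain
$$|P_\beta(x)|\le c\sqrt\eta\,V,\qquad\text{where } V=\sum_kx_k|\tau_k-t|^2. \tag{12}$$

*Step 2. A scalarization.* Put $\zeta_t=(t,|t|^2)$. Let $(a,b)\in\mathbb R^n\times\mathbb R$ be the gradient of $P(\cdot,0)$ at $\zeta_t$. Then $|a|+|b|\le c\eta$. For small $\eta$, the point $z=(1+b)t+a/2$ lies in $2\mathbb B$. Hence
$$L(\tau,s,x)=s-2\langle z,\tau\rangle+P(\tau,s,x)$$
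is a convex combination of the criteria $f_i+P$.

For a finite convex combination $(\tau,s,x)=\sum x_kv_k$, we have
$$V=s-|t|^2-2\langle t,\tau-t\rangle,\qquad |\tau-t|\le\sqrt V,\qquad \big|s-|t|^2\big|\le2\sqrt V.$$
Taylor's formula for $P(\cdot,0)$ and (12) therefore give
$$L(\tau,s,x)-L(\zeta_t,0)\ge(1+b)V-c\eta V-c\sqrt\eta\,V\ge0,$$
provided that $\eta$ is small. By continuity, $L\ge L(\zeta_t,0)$ on $K$.

Choose $k_\nu\uparrow\infty$ with $\tau_{k_\nu}\to t$. By (12), $L(v_{k_\nu})\to L(\zeta_t,0)$. Thus $\{v_{k_\nu}\}$ is a minimizing sequence for $L$ on $K$. By (3), it is extended $k_0$-minimizing.

*Step 3. Transfer to $X$.* Property $(B_p)$ gives an injective operator $U:\ell_p\to X$ of norm at most one that sends the unit vectors to the basic sequence $\{u_k\}$. The set $U(K)$ is weakly compact and convex, and the points $Uv_k$ are uniformly separated. Each $f_i\circ U^{-1}$ is a finite combination of coefficient functionals, so it extends to an element of $X^*$. Finally, $\|P\circ U\|\le\|P\|$ for every polynomial $P$ on $X$. $\square$

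**Corollary 4.1** *Let $X$ have $(B_p)$, and let $Y$, $C$, $k_0$ be as in Section 2 with $\dim Y\ge2$. There is a problem $(K,I)$ such that:*

- *$K$ is weakly compact and convex;*
- *$I$ has a closed convex graph, and its values are convex polygons in a fixed parallelogram;*
- *$(K,I_P)$ is not extended $k_0$-well-posed for any $P$ in some neighborhood of $0$ in $\mathcal P_d$.*

**Proof.** Since $C$ is closed and pointed, $C^*$ separates the points of $Y$. So there are linearly independent $w',w''\in C^*$ with $w'(k_0)=w''(k_0)=1$. Choose $v\in Y$ with $w'(v)=0$ and $w''(v)=1$.

Take $n$, $K$ and $f$ from Theorem 4.2. For $0\le i\le n$, put $\lambda_i=i/n$ and $w_i=(1-\lambda_i)w'+\lambda_iw''$. For $\sigma\in\mathbb R^{n+1}$ with $\|\sigma\|_\infty\le1/(2n^2)$, define
$$A_\sigma=\{sk_0+tv:\ |s|,|t|\le2,\ \ s+\lambda_it\ge\sigma_i-\lambda_i^2\text{ for all }i\}.$$
The point $(\lambda_i^2+\sigma_i)k_0-2\lambda_iv$ belongs to $A_\sigma$, because $(\lambda_i-\lambda_l)^2\ge\sigma_l-\sigma_i$ for all $l$. Hence $\min w_i(A_\sigma)=\sigma_i-\lambda_i^2$. By (3),
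$$G(A_\sigma,A_{\sigma'})\ge\max_i(\sigma_i-\sigma_i'). \tag{13}$$

Put $I(x)=A_{\omega f(x)}$ for $x\in K$, with $\omega>0$ small enough for this to be defined. The graph of $I$ is closed and convex. Its values lie in a fixed compact set, so $I$ is $C$-lower semi-continuous.

By (13), every extended minimizing sequence for the criteria $f_i+P/\omega$ is also one for $I_P$. Theorem 4.2 applies whenever $\|P\|\le\omega\eta$. $\square$

## 5 The Least Sufficient Degree

**Theorem 5.1** *Let $X$ have $(A_p)$ and $(B_p)$, where $1<p<\infty$. This includes $\ell_p$, Hilbert space with $p=2$, and $L_r[0,1]$ with $1<r<\infty$ and $p=\max\{r,2\}$. In (i) and (ii), let $2\le m=\dim Y<\infty$, and consider bounded $C$-lower semi-continuous objectives on nonempty closed bounded subsets of $X$.*

(i) *For compact-valued objectives, degree $d$ suffices if and only if $d\ge p$. This remains true if only polygon-valued objectives with closed convex graphs are admitted.*

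(ii) *For single-valued objectives, the least sufficient degree $D$ satisfies*
$$p\,\frac{m-2}{m-1}<D\le\min\Big\{\lceil p\rceil,\ p\,\frac{m-2}{m-1}+3\Big\}.$$

(iii) *Let $Y$ be arbitrary, and let $\mathcal M$ be a compact family of Hausdorff dimension $s\in[0,\infty]$. Put $\theta=p\,(1-1/\max\{s,1\})$. The least degree $D$ that suffices for problems with shapes in $\mathcal M$ satisfies $D\le\min\{\lceil p\rceil,\theta+3\}$. If $\mathcal M$ is balanced, then also $D\ge\theta$.*

**Proof.** Assertion (i) follows from Theorem 3.1 (i) and Corollary 4.1.

We next prove (iii). Theorem 3.1 (i) gives $D\le\lceil p\rceil$. Let $j$ be the least even integer greater than $\theta$, so that $2\le j\le\theta+2$. If $j\ge p$, degree $j+1$ suffices by Theorem 3.1 (i). If $j<p$, then $p/(p-j)>s$, and degree $j+1$ suffices by Theorem 3.1 (ii).

Now let $\mathcal M$ be balanced and $1\le d<\theta$. Then $d<p$ and $p/(p-d)<s$. By Theorem 4.1, degree $d$ does not suffice.

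For (ii), use the families of Example 2.1, for which $s=m-1$. The upper bound follows from (iii). Theorem 4.1 excludes every $d<p$ with $p/(p-d)\le m-1$, and this gives the strict lower bound. $\square$

**Remark 5.1** (1) By Example 2.2 (iii) and Corollary 4.1, degree one does not suffice for set optimization in any infinite-dimensional superreflexive space when $\dim Y\ge2$.

(2) Superreflexivity cannot be replaced by reflexivity in Corollary 3.1 (i). In $T^*$, apply Theorem 4.1 with $p=2d$ and Example 2.1 with $m=3$. This shows that no degree suffices there even for three criteria, although Stegall's principle holds in $T^*$.

(3) General quadratic forms cannot be replaced by squared distances in Corollary 3.2. In Theorem 4.1, take $X=\ell_2$, $u_k=e_k$, $d=1$ and three criteria. On this feasible set, $\lambda\|x-z\|^2$ differs from $-2\lambda\langle z,x\rangle$ by a constant. So no perturbation $\lambda\|x-z\|^2k_0$ with $|\lambda|\,\|z\|$ sufficiently small gives extended $k_0$-well-posedness.

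(4) Theorem 5.1 (ii) leaves at most three candidates for $D$, and we have not decided among them in general. In particular, we do not know whether degree three can be replaced by degree two in Corollary 3.1 (ii).
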